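# Stochastic Linear Bandits Robust to Attacks on Every Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits with $k$ arms in $\mathbb R^d$ when an adversary who sees each action has a separate attack budget $C$ for every arm. The total corruption may therefore reach $kC$. For horizons $T\ge\max\{d^2,Cd^{3/2}\}$, we show that the minimax regret is
$$\tilde\Theta\Big(\big(\sqrt{dT}+Cd\big)\sqrt{\min\{d,\log k\}}\Big).$$
With polynomially many arms, a budget for every arm thus costs only logarithmic factors more than one shared budget. More generally, our algorithm pays only for the Euclidean norm of roughly the $\log k$ largest per-arm corruptions. It multiplies corruptions by random signs drawn after the adversary has acted. Randomization is necessary: deterministic algorithms pay $\tilde\Omega(Cd^{3/2})$ already for $k=d^3$. We also show that the costs of noise and corruption do not simply add.

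## 1 Introduction

Linear bandit algorithms use features to choose among many items, with regret that grows only logarithmically in the number of items. When the feedback consists of clicks or ratings, it can be manipulated. Robust algorithms usually assume a bound on the total amount of manipulation.

In a marketplace, however, every seller can buy fake ratings for its own product, so the total budget grows with the catalogue. We ask whether the weak dependence on the number of arms survives when *each arm* has its own budget, and at what price.

The question arises from the Robust Phased Elimination algorithm of Bogunovic, Losalka, Krause and Scarlett [1]. Their corruption term scales as $Cd^{3/2}$, and later work reduced it to $Cd$ [2, 3]. Yet their analysis for known $C$ uses the budget only to bound the corruption of each arm separately [1, proof of Lemma 1]. It therefore covers per-arm budgets, although this is not stated there. We determine when the extra $\sqrt d$ is the true price of this stronger guarantee.

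### 1.1 Problem Setting

The learner is given a set $\mathcal A$ of $k$ distinct vectors in the Euclidean unit ball that span $\mathbb R^d$. In round $t=1,\dots,T$, it selects $A_t\in\mathcal A$ and observes
$$Y_t=\langle\theta,A_t\rangle+\epsilon_t+c_t .$$
The parameter $\theta$ is unknown, with $\|\theta\|\le1$. The $\epsilon_t$ are zero-mean and 1-sub-Gaussian, and are independent of each other and of both players' internal randomness. The adversary chooses $c_t$ knowing $\theta$, $A_t$, $\epsilon_t$ and the entire past, including all coins that the learner has already tossed. The regret is
$$R_T=\sum_{t=1}^T\max_{a\in\mathcal A}\langle\theta,a-A_t\rangle .$$

Let $C_a=\sum_{t:A_t=a}|c_t|$ be the amount spent on arm $a$, and let $C_{(1)}\ge C_{(2)}\ge\cdots$ be these amounts in sorted order, padded with zeros. We consider three constraints, each required to hold almost surely:

- **Total budget $C$:** $\sum_a C_a\le C$. This is the model of [1].
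- **Per-arm budget $C$:** $\max_a C_a\le C$.
- **Top-$p$ budget $B$:** $\sum_{i\le p}C_{(i)}^2\le B^2$.

The first implies the third with $B=C$, and the second implies it with $B=C\sqrt p$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(dT)$, but not of $\log k$.

### 1.2 Related Work

Lykouris et al. [5] and Gupta et al. [6] study corrupted bandits with independent arms and an adversary who does not see the current action. For linear bandits with a known total budget and an adversary who does see it, Bogunovic et al. [1] prove regret $O(\sqrt{dT\log k}+Cd^{3/2}\log T)$ up to doubly logarithmic factors. They also prove an $\Omega(Cd)$ lower bound with $k=d$.

He et al. [2] obtain $\tilde O(d\sqrt T+Cd)$ with a deterministic algorithm. Liu et al. [3] obtain $\tilde O(\sqrt{dT\log k}+Cd)$, and Di and Gu [4] extend this rate to adversarial rewards. Under a per-arm budget, the corruption terms of [2, 3, 4] become $Ckd$. They would still be $Cd^2$ if only $\tilde O(d)$ distinct arms were played. To our knowledge, the $Cd^{3/2}$ implicit in [1] is the best previous guarantee for large $k$.

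Per-arm budgets appear in the work of Feng et al. [7] on independent arms, where the regret depends on the sum of the budgets. Kleine Buening et al. [8] study arms that misreport their features rather than their rewards. In misspecified linear bandits, a small error on every arm is amplified by $\sqrt d$ [9, 10]. We borrow the use of nearly orthogonal arms from those works. Our setting differs in that the learner can dilute the error on an arm by pulling it repeatedly.

Our estimator adapts multilevel Monte Carlo [11] with random truncation [12], and our design is a volumetric spanner [13, 14]. Estimating each arm's mean separately within phased elimination follows Camilleri et al. [15]. Truncated likelihood ratios were used for adaptive search problems by Simchowitz et al. [16].

### 1.3 Contributions

- We give a polynomial-time algorithm with regret $\tilde O(\sqrt{dT\log k}+dB)$ under a top-$p$ budget, where $p\approx\min\{d,\log k\}$. This contains the known rate for total budgets. For per-arm budgets, it improves $Cd^{3/2}$ to $Cd\sqrt{\min\{d,\log k\}}$.
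- We prove a lower bound that matches up to logarithmic factors. It also shows that an attack can multiply the uncorrupted regret by $\log d$ even when $Cd\sqrt{\log k}$ is negligible.
- We show that deterministic algorithms are polynomially worse, even though the adversary observes every action.

## 2 Algorithm and Regret Bounds

Fix a confidence parameter $\delta\in(0,1)$, and set
$$m=3d,\qquad \ell=\Big\lceil\log\frac{6k^2\log_2(2T)}{\delta}\Big\rceil,\qquad p=\min\{\ell,m\}.$$
Algorithm 1 proceeds in epochs and discards arms that are clearly suboptimal.

**Action selection.** We use the following result [14, Theorem 3.6]. Every finite $\mathcal A'\subset\mathbb R^d$ has a subset $S$ of at most $3d$ distinct vectors, computable in polynomial time, such that every $b\in\mathcal A'$ can be written as
$$b=\sum_{a\in S}w_a(b)\,a,\qquad \sum_{a\in S}w_a(b)^2\le1. \tag{1}$$
Such an $S$ is called a spanner. If each of its arms is pulled $n$ times, a per-arm budget can shift each average by $C/n$. By aligning the shifts with $w(b)$, the adversary can bias the estimate of $\langle\theta,b\rangle$ by order $C\sqrt d/n$. To correct this, we measure a random half of the spanner more accurately, then a random half of that half, and so on.

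**Estimation and arm elimination.** The estimator adds the successive corrections, each divided by the probability that it is observed. A large coefficient $w_a(b)$ would make the deep corrections too variable. We therefore stop at a depth that depends on the coefficient.

---

**Algorithm 1: Multilevel Phased Elimination**

**Input:** $\mathcal A_0=\mathcal A$, $T$, $\delta$, $B$. For $h=0,1,\dots$, until $T$ pulls have been made:

1. Set $n=2^h$. Let $J=J_h$ be the largest integer with $2^J\le\max\big\{1,\frac mp\min\{1,\frac{B^2}{n\ell}\}\big\}$, and set
$$n_j=\Big\lceil n\max\Big\{2^{3j/4},\frac{2^j}{J+1}\Big\}\Big\rceil,\qquad j=0,\dots,J.$$
2. Compute a spanner $S_0$ of $\mathcal A_h$ and the coefficients in (1).
3. For $j=0,\dots,J$, pull each $a\in S_j$ exactly $n_j$ times, and let $y_{j,a}$ be the average of these rewards. If $j<J$, then *after these pulls* draw independent uniform signs $(\sigma_{j,a})_{a\in S_0}$ and set $S_{j+1}=\{a\in S_j:\sigma_{j,a}=-1\}$.
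4. For $b\in\mathcal A_h$, let $D_a(b)$ be the largest $j\in\{1,\dots,J\}$ with $2^jw_a(b)^2\le1/p$, or $0$ if there is none. With $I_{j,a}=\mathbb 1\{a\in S_j\}$, set
$$\hat\mu(b)=\sum_{a\in S_0}w_a(b)\Big(y_{0,a}+\sum_{j=1}^{D_a(b)}2^jI_{j,a}\,(y_{j,a}-y_{j-1,a})\Big). \tag{2}$$
5. Set $W_h=7(J+1)\sqrt{\ell/n}+40B/n$ and
$$\mathcal A_{h+1}=\Big\{b\in\mathcal A_h:\ \hat\mu(b)\ge\max_{b'\in\mathcal A_h}\hat\mu(b')-2W_h\Big\}.$$

---

**Remark 1.** For $j<D_a(b)$, the coefficient of $y_{j,a}$ in (2) is $w_a(b)2^jI_{j,a}\sigma_{j,a}$. The sign is drawn after $y_{j,a}$ has been corrupted, so the adversary cannot align these corruptions. Only the last measurement used for each arm lacks a random sign, and its effect is small.

### 2.1 Upper Bounds on Regret

Our main upper bound is proved in Appendix A.

**Theorem 1.** *Under any attack with top-$p$ budget $B$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
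$$R_T=O\Big(\sqrt{dT\ell}\,\log\Big(e+\frac{dB}{\sqrt{p\ell T}}\Big)+dB\log(2T)\Big).$$
*In particular, under a per-arm budget $C$, the input $B=C\sqrt p$ gives*
$$R_T=O\Big(\sqrt{dT\ell}\,\log\Big(e+\frac{Cd}{\sqrt{\ell T}}\Big)+Cd\sqrt{\min\{d,\ell\}}\,\log(2T)\Big). \tag{3}$$

If $C$ is unknown, one can use $B=\sqrt{pT/d}$. The regret is then $O(\sqrt{dT\ell}\log(2dT))$ for every per-arm budget $C\le\sqrt{T/d}$.

### 2.2 Algorithm-Independent Lower Bounds on Regret

The next result, proved in Appendix B, accounts for both terms of (3).

**Theorem 2.** *There are absolute constants $c,c_0>0$ for which the following holds. Let $d\ge2$, $d^3\le k\le e^{c_0d}$ and $L=\log k$. There is a set of $k$ unit vectors in $\mathbb R^d$ such that, for any $T\ge d$, any $C\ge0$ and any algorithm, some $\theta$ and some attack with per-arm budget $C$ force*
$$R_T\ge c\min\bigg\{T\sqrt{\frac Ld},\ \ \sqrt{dTL}\,\log\Big(e+\frac{Cd}{L^2\sqrt T}\Big)+Cd\sqrt{\frac{L}{\log(d/L)}}\bigg\}$$
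*with probability at least $1/2$. The noise is standard Gaussian, and the algorithm may be randomized and may know $C$.*

For $k=e^{\Theta(d)}$, the last term is $\Omega(Cd^{3/2})$. The dimension dependence in [1] is therefore optimal for per-arm budgets with exponentially many arms.

**Discussion.** The logarithm in the first term of (3) cannot be removed. Fix $\varepsilon\in(0,1)$ and take $k=d^3$, $T=d^4$ and $C=d^{1+\varepsilon/2}$. At constant confidence, Theorems 1 and 2 then agree up to constants, and the optimal regret is
$$\Theta\big(\sqrt{dT\log k}\cdot\log d\big).$$
Here $Cd^{3/2-\varepsilon}$ is polynomially smaller than $\sqrt{dT}$. Hence no algorithm has a guarantee of the form $O(\sqrt{dT\log k})+\tilde O(Cd^{3/2-\varepsilon})$. Any improvement of the exponent $3/2$ must enlarge the noise term.

### 2.3 Summary of Upper vs. Lower Bounds

Let $k\ge d\ge2$ and $T\ge\max\{d^2,Cd^{3/2}\}$. Over sets of at most $k$ arms, the minimax expected regret under a known per-arm budget is as follows.

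- For $d^3\le k\le e^{c_0d}$, it is $\tilde\Theta((\sqrt{dT}+Cd)\sqrt{\log k})$, by Theorem 2 and Theorem 1 with $\delta=1/T$.
- For $k<d^3$, it is $\tilde\Theta(\sqrt{dT}+Cd)$. The lower bound already holds with $d$ orthogonal arms [1, Theorem 3], [17, Chapter 15].
- For $k>e^{c_0d}$, it is $\tilde\Theta(d\sqrt T+Cd^{3/2})$. For the upper bound, run Algorithm 1 on a spanning $1/T$-net of $\mathcal A$ of size at most $(3T)^d+d$. For the lower bound, use Theorem 2 with $\lfloor e^{c_0d}\rfloor$ arms, or orthogonal arms if $d$ is below an absolute constant.

## 3 Deterministic Algorithms

Under a total budget, the rate $Cd$ is attainable without randomization [2]. This is natural, since the adversary sees each action anyway. The following result, proved in Appendix B.6, shows that per-arm budgets behave differently.

**Theorem 3.** *For all sufficiently large $d$, there is a set of $k=d^3$ unit vectors with the following property. For any $T$, any $C$ and any deterministic algorithm, some noiseless instance and some attack with per-arm budget $C$ give*
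$$R_T=\Omega\Big(\min\Big\{T,\frac{Cd^{3/2}}{\sqrt{\log d}}\Big\}\Big).$$

For example, when $C=d$ and $T=d^3$, Algorithm 1 has regret $\tilde O(d^2)$, while every deterministic algorithm can be forced to incur $\tilde\Omega(d^{5/2})$. Robust Phased Elimination is deterministic, so its corruption term is nearly optimal in that class. The instance is noiseless because a learner could otherwise extract random bits from the noise.

## 4 Conclusion

We have determined the minimax regret under per-arm attack budgets up to logarithmic factors. In the range of Theorem 2, at constant confidence, the noise terms differ by doubly logarithmic factors in $k$ and $T$. The corruption terms differ by about $\log T\sqrt{\log(d/\log k)}$. Closing these gaps remains open, as does the extension to arms whose features change over time.

## Appendix A: Proof of Theorem 1 (Multilevel Phased Elimination)

### A.1 Single Epoch Analysis

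Fix an epoch and condition on everything before it. If the horizon ends during the epoch, we complete the epoch without corruption for the purpose of the analysis. Note that $J\le d\le k$. Moreover, if $J\ge1$, then $p=\ell$ and $2^J\le m/\ell$.

For $b\in\mathcal A_h$, write $w_a=w_a(b)$ and $D_a=D_a(b)$, and define
$$Q_j(b)=2^j\sum_{a:\,D_a\ge j}I_{j,a}w_a^2 .$$

**Lemma 1.** *With probability at least $1-(k+1)Je^{-\ell}$,*
$$2^j|S_j|\le3m\quad\text{and}\quad Q_j(b)\le3\qquad\text{for all }j\le J,\ b\in\mathcal A_h. \tag{4}$$
*On this event, the epoch contains at most $44mn$ pulls.*

*Proof.* For $j=0$, both bounds are deterministic. For $j\ge1$, each of $2^j|S_j|/m$ and $Q_j(b)$ is a sum $X$ of independent variables in $[0,1/\ell]$ with $\mathbb EX\le1$. Since $e^u\le1+(e-1)u$ on $[0,1]$, we have $\mathbb Ee^{\ell X}\le e^{(e-1)\ell}$, so $\mathbb P(X>3)\le e^{-\ell}$. A union bound gives (4). Finally,
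$$\sum_{j=0}^J|S_j|n_j\le6mn\sum_{j=0}^J\Big(2^{-j/4}+\frac1{J+1}\Big)\le44mn. \qquad\blacksquare$$

**Lemma 2.** *With probability at least $1-6k^2e^{-\ell}$, the event (4) holds and $|\hat\mu(b)-\langle\theta,b\rangle|\le W_h$ for all $b\in\mathcal A_h$.*

*Proof.* Fix $b$. Since $2^jI_{j,a}-2^{j+1}I_{j+1,a}=2^jI_{j,a}\sigma_{j,a}$, rearranging (2) gives
$$\hat\mu(b)=\sum_{a\in S_0}\sum_{j=0}^{D_a}\alpha_{j,a}y_{j,a},\qquad 
\alpha_{j,a}=\begin{cases}w_a2^jI_{j,a}\sigma_{j,a},&j<D_a,\\ w_a2^jI_{j,a},&j=D_a.\end{cases}$$
The coefficients telescope to $\sum_j\alpha_{j,a}=w_a$, and they satisfy $\sum_{a:D_a\ge j}\alpha_{j,a}^2=2^jQ_j(b)$.

Let $\bar\epsilon_{j,a}$ be the average noise and $\gamma_{j,a}$ the sum of the corruptions over the pulls of $a$ at level $j$. Both are zero if $a\notin S_j$. By (1),
$$\hat\mu(b)-\langle\theta,b\rangle=\sum_{a}\sum_{j\le D_a}\alpha_{j,a}\Big(\bar\epsilon_{j,a}+\frac{\gamma_{j,a}}{n_j}\Big).$$
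Set $\tau=B/\sqrt p$ and write $\gamma_{j,a}=\gamma'_{j,a}+\gamma''_{j,a}$, where $\gamma'_{j,a}$ is $\gamma_{j,a}$ clipped to $[-\tau,\tau]$. We bound five contributions in absolute value on the event (4).

*(i) Noise.* Given all the signs of the epoch, the schedule of pulls is fixed. The noise contribution is then sub-Gaussian with variance proxy
$$\sum_{j=0}^J\frac{2^jQ_j(b)}{n_j}\le\frac{3(J+1)^2}{n}.$$
It is at most $(J+1)\sqrt{6\ell/n}$, except with probability $2e^{-\ell}$.

*(ii) The terms $\gamma''$.* These vanish outside $\mathcal H=\{a\in S_0:C_a>\tau\}$. The budget implies $|\mathcal H|<p$, and hence $\sum_{a\in\mathcal H}C_a^2\le B^2$. For $j\le D_a$, the definition of $D_a$ gives
$$\frac{|\alpha_{j,a}|}{n_j}\le\frac{2^{j/2}|w_a|}{n}\le\frac{\max\{|w_a|,p^{-1/2}\}}n .$$
Since $\sum_j|\gamma''_{j,a}|\le C_a$, the Cauchy–Schwarz inequality bounds the contribution by $\sqrt2B/n$.

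*(iii) The terms $\gamma'$ with $j<D_a$.* These occur only if $J\ge1$, so that $p=\ell$. Their sum is $M=\sum\sigma_{j,a}\xi_{j,a}$, where $\xi_{j,a}=w_a2^jI_{j,a}\gamma'_{j,a}/n_j$ is determined before the signs of level $j$ are drawn. Revealing the signs in order gives
$$\mathbb E\exp\Big(\eta M-\frac{\eta^2}2\sum\xi_{j,a}^2\Big)\le1\qquad\text{for all }\eta\in\mathbb R.$$
On (4),
$$\sum\xi_{j,a}^2\le\tau^2\sum_j\frac{2^jQ_j(b)}{n_j^2}\le\frac{3\tau^2}{n^2}\sum_{j\ge0}2^{-j/2}\le\frac{11\tau^2}{n^2}.$$
By Markov's inequality, the probability that (4) holds and $|M|>\sqrt{22\ell}\,\tau/n=\sqrt{22}B/n$ is at most $2e^{-\ell}$.

*(iv) The terms $\gamma'$ with $j=D_a<J$.* Here $2^{j+1}w_a^2>1/p$, so $|w_a|\le w_a^2\sqrt{2^{j+1}p}$. The contribution is at most
$$\sum_{j<J}\frac{\tau\sqrt{2^{j+1}p}}{n_j}\,Q_j(b)\le\frac{3\sqrt2B}{n}\sum_{j\ge0}2^{-j/4}\le\frac{27B}n .$$

*(v) The terms $\gamma'$ with $j=D_a=J$.* These vanish if $B=0$. Otherwise, Cauchy–Schwarz bounds their contribution by
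$$\frac{\tau}{n_J}\sqrt{2^J|S_J|\,Q_J(b)}\le\frac{3\tau\sqrt m}{2^{J/2}n}\le3\sqrt2\max\Big\{\frac Bn,\sqrt{\frac\ell n}\Big\},$$
where the last step uses $2^{J+1}>\frac mp\min\{1,\frac{B^2}{n\ell}\}$.

The five bounds sum to at most $W_h$. Over all $b$, the failure probability is at most $((k+1)J+4k)e^{-\ell}\le6k^2e^{-\ell}$. $\blacksquare$

### A.2 Regret Analysis

A completed epoch $h$ has at least $2^h$ pulls, so at most $\log_2(2T)$ epochs begin. By the choice of $\ell$, Lemma 2 holds in all of them with probability at least $1-\delta$. We work on this event.

The elimination rule then retains every optimal arm, and every arm of $\mathcal A_{h+1}$ has gap at most $4W_h$. Let $u_h\le\min\{T,44m2^h\}$ be the number of pulls actually made in epoch $h$. Then
$$R_T\le2u_0+\sum_{h\ge0}u_{h+1}\Big(28(J_h+1)\sqrt{\frac\ell{2^h}}+\frac{160B}{2^h}\Big).$$
We have $u_0=O(\sqrt{dT})$, and the terms containing $B/2^h$ sum to $O(dB\log(2T))$.

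For the other terms, let $x=dB/\sqrt{p\ell T}$ and $z_h=m2^h/T$. Then $u_{h+1}\le88T\min\{1,z_h\}$ and $2^{J_h}\le\max\{1,9x^2/z_h\}$. Their sum is therefore at most a constant times
$$\sqrt{mT\ell}\,\sum_{h\ge0}\min\{z_h^{1/2},z_h^{-1/2}\}\big(\log(e+x)+|\log z_h|\big).$$
Since $z_h$ doubles with $h$, this is $O(\sqrt{dT\ell}\log(e+x))$, which proves Theorem 1. $\blacksquare$

## Appendix B: Proofs of Lower Bounds

We do not optimize constants. Take $c_0=10^{-7}$ and $r=\lfloor10^{-6}d\rfloor$. The assumptions of Theorem 2 imply $d\ge10^7$, $k\ge10^{21}$ and $L\le r$. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $N_a$ for the total number of pulls of arm $a$.

We use four standard Gaussian facts (see [18, 19]):

- If $Z\sim N(0,1)$, then $\mathbb P(|Z|>t)\le e^{-t^2/2}$.
- $\mathbb P(\chi_d^2\le d/2)\le e^{-d/16}$.
- A $d\times n$ standard Gaussian matrix has expected operator norm at most $\sqrt d+\sqrt n$.
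- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

### B.1 The Arm Set

**Lemma 3.** *There is a spanning set $\mathcal A$ of $k$ unit vectors such that:*

*(a) $\langle a,b\rangle^2\le12L/d$ for all distinct $a,b\in\mathcal A$;*

*(b) $\|\sum_{a\in\mathcal B}aa^\top\|_{\rm op}\le100(1+|\mathcal B|L/d)$ for all $\mathcal B\subseteq\mathcal A$;*

*(c) for every subspace $V$, fewer than $d$ arms $b$ have $\|P_Vb\|^2>100(\dim V+L)/d$.*

*Proof.* Let $a_i=g_i/\|g_i\|$ for independent standard Gaussian vectors $g_1,\dots,g_k$. These are almost surely distinct and spanning. Except with probability $1/k$, all $\|g_i\|^2\ge d/2$. Except with probability $1/k$, $\langle a_i,g_j\rangle^2\le6L$ for all $i\ne j$. These two events give (a).

Let $X$ be the matrix whose columns are $n$ given vectors among the $g_i$, and fix $1\le v\le d$. The function $\sup_{\dim V=v}\|P_VX\|_F$ is 1-Lipschitz and has mean at most $\sqrt v(\sqrt d+\sqrt n)$. It exceeds its mean by $\sqrt{8nL}$ with probability at most $k^{-4n}$. Summing over $v$ and all subsets gives at most $d\sum_{n\ge1}k^{-3n}\le1/k$.

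Thus, with positive probability, (a) holds and every $\mathcal B$ of size $n$ and every $V$ of dimension $v$ satisfy
$$\sum_{a\in\mathcal B}\|P_Va\|^2\le\frac6d\,(vd+vn+8nL).$$
Taking $v=1$ gives (b), and taking $n=d$ gives (c). $\blacksquare$

### B.2 Reduction to Finding a Planted Arm

Fix $0<\lambda\le\sqrt{L/d}$ and set $s=\lambda/(16\sqrt L)$. Draw $b$ uniformly from $\mathcal A$ and, independently, $g\sim N(0,s^2I)$. Let
$$\theta=g+\lambda b .$$
With probability at least $1-\frac1{16}-\frac1k\ge\frac78$, we have both $\|g\|\le4s\sqrt d\le1/4$ and $\max_a|\langle a,g\rangle|\le2s\sqrt L=\lambda/8$. On this event $\|\theta\|\le1$, and by Lemma 3(a) every arm other than $b$ has gap at least $\lambda/2$.

Suppose that some attack within the budget ensures
$$\mathbb P\big(N_b>T/\sqrt k\big)\le1/4. \tag{5}$$
By averaging, there is then a fixed pair $(b,g)$ with $\|\theta\|\le1$ for which $R_T\ge\lambda T/4$ with probability at least $1/2$. We establish (5) for three attacks using the next lemma.

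**Lemma 4.** *Let $X$ be a finite-dimensional standard Gaussian vector, independent of the standard Gaussian noise. Suppose that under $\mathbb P_b$,*
$$Y_t=f_t(b)+\langle v_t,X\rangle+\epsilon_t,$$
*where $f_t(\cdot)$ and $v_t$ are determined by $A_1,\dots,A_t$. Define*
$$F_t(b)=\min_x\Big\{\|x\|^2+\sum_{i\le t}\big(f_i(b)-\langle v_i,x\rangle\big)^2\Big\}.$$
*If, for every action sequence, at most $\sqrt k$ arms have $F_T(b)>L/4$, then*
$$\frac1k\sum_b\mathbb P_b\big(N_b>T/\sqrt k\big)\le\sqrt2\,k^{-1/8}.$$

*Proof.* Condition on the learner's internal randomness, so that $A_t$ is a function of $Y_1,\dots,Y_{t-1}$. Let $\mathbb P_0$ be the model with $f_t\equiv0$.

Integrating out $X$, the density of $Y_{1:t}$ under $\mathbb P_b$ is the $N(f_{1:t}(b),\Sigma_t)$ density, where $\Sigma_t=I+(\langle v_i,v_j\rangle)_{i,j\le t}$ and both parameters are evaluated at the realized actions. Write $\Sigma_t=U_tU_t^\top$ for the Cholesky factorization, and set $\xi=U_t^{-1}Y_{1:t}$ and $\beta=U_t^{-1}f_{1:t}(b)$. Since $U_t$ is lower triangular, $\xi_i$ and $\beta_i$ do not depend on $t\ge i$, and $\beta_i$ is determined by $Y_{1:i-1}$. Under $\mathbb P_0$, the $\xi_i$ are independent standard Gaussians. The likelihood ratio is
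$$\Lambda_t=\exp\sum_{i\le t}\big(\beta_i\xi_i-\beta_i^2/2\big),$$
and the ridge regression identity gives
$$\sum_{i\le t}\beta_i^2=f_{1:t}(b)^\top\Sigma_t^{-1}f_{1:t}(b)=F_t(b).$$

Thus $F_t(b)$ is predictable and nondecreasing. The largest $t\in\{0,\dots,T\}$ with $F_t(b)\le L/4$ is therefore a stopping time $\nu_b$. Since $\Lambda_t^2e^{-F_t(b)}$ is a $\mathbb P_0$-martingale, we have $\mathbb E_0\Lambda_{\nu_b}^2\le k^{1/4}$.

The event $E_b=\{\nu_b<T\}\cup\{N_b>T/\sqrt k\}$ is determined at time $\nu_b$. Hence Cauchy–Schwarz gives $\mathbb P_b(E_b)\le(k^{1/4}\mathbb P_0(E_b))^{1/2}$. At most $2\sqrt k$ of the events $E_b$ occur together, so $\frac1k\sum_b\mathbb P_0(E_b)\le2/\sqrt k$. Jensen's inequality completes the proof. $\blacksquare$

By Lemma 3(c), whenever $\dim V\le2r$, all but $d\le\sqrt k$ arms satisfy
$$\|\lambda P_Vb\|^2/s^2\le256L\cdot300r/d\le L/8. \tag{6}$$

### B.3 No Attack

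Take $X=g/s$, $v_t=sA_t$ and $f_t(b)=\lambda\langle A_t,b\rangle$. Given the action sequence, let $V$ be spanned by $r$ leading eigenvectors of $\sum_tA_tA_t^\top$. All other eigenvalues are at most $T/r$.

Choosing $x=\lambda P_Vb/s$ and using (6) gives $F_T(b)\le L/8+\lambda^2T/r$ for all but $d$ arms. By Lemma 4, (5) holds whenever
$$\lambda\le\lambda_1:=\sqrt{Lr/(8T)} .$$

### B.4 Random Offsets

Assume $C>0$, and let $q=\lceil\log_2(T/r)\rceil$. For $0\le j<q$, *block $j$* of an arm consists of its pulls numbered $2^j,\dots,2^{j+1}-1$. Writing $i=q-j$, at most $T/2^j\le r2^i$ arms enter block $j$. Define
$$t_i=\sqrt{2\log(32\cdot4^id/L)},\qquad \kappa=\frac{C}{\sum_{i\ge1}2^{-i/4}t_i}=\Theta\Big(\frac C{\sqrt{\log(d/L)}}\Big),\qquad \eta_j=\kappa\,2^{-j-i/4}.$$
Draw independent standard Gaussians $\zeta_{j,u}$ for $j<q$ and $1\le u\le r2^i$. The $u$-th arm to enter block $j$ receives the corruption $\eta_j\zeta_{j,u}$ on each pull in that block. Pulls numbered $2^q$ or higher are not corrupted. We first analyze this attack and then enforce the budget.

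Apply Lemma 4 with $X=(g/s,\zeta)$ and $f_t(b)=\lambda\langle A_t,b\rangle$. Given the action sequence, let $G=\sum\eta_j^{-2}aa^\top$, summed over the pairs $(a,j)$ such that $a$ enters block $j$. Since $2^q\le2T/r$,
$$\operatorname{tr}G\le\frac{r4^q}{\kappa^2}\sum_{i\ge1}2^{-i/2}\le\frac{10T^2}{r\kappa^2}.$$
Let $V$ be spanned by $r$ leading eigenvectors of $G$ and by the at most $r$ arms with $N_a\ge2^q$. Put $b_\perp=b-P_Vb$.

In the definition of $F_T(b)$, set the first $d$ coordinates of $x$ to $\lambda P_Vb/s$. Set the coordinate used by the pair $(a,j)$ to $\lambda\langle a,b_\perp\rangle/\eta_j$, and all unused coordinates to zero. The residuals of pulls within blocks vanish by construction. Those of later pulls vanish because their arms lie in $V$. Hence, for all but $d$ arms,
$$F_T(b)\le\frac L8+\lambda^2b_\perp^\top Gb_\perp\le\frac L8+\frac{10\lambda^2T^2}{r^2\kappa^2}.$$
Lemma 4 therefore applies whenever
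$$\lambda\le\lambda_2:=r\kappa\sqrt L/(9T).$$

To enforce the budget, let $E$ be the event that $|\zeta_{j,u}|\le t_{q-j}$ for all $j$ and $u$. On $E$, the amount spent on any arm is at most $\kappa\sum_i2^{-i/4}t_i\le C$. The individual conditions are independent, each fails with probability below $1/2$, and their failure probabilities sum to at most
$$\sum_{i\ge1}\frac{r2^iL}{32\cdot4^id}\le\frac L{32}.$$
Using $1-u\ge e^{-2u}$ on $[0,1/2]$, we get $\mathbb P(E)\ge k^{-1/16}$.

The actual adversary draws $\zeta$ conditionally on $E$, which leaves the law of $(b,g)$ and of the noise unchanged. Then $\mathbb P(N_b>T/\sqrt k)\le\sqrt2k^{-1/8}/\mathbb P(E)\le1/4$, so (5) holds.

### B.5 Gradual Release, and Completion of the Proof of Theorem 2

Suppose that $C\le\sqrt T$ and $y:=Cr/(L^2\sqrt T)\ge4$. Set
$$J=\lfloor\log_4y\rfloor,\qquad n_i=2^iTL/r\quad(1\le i\le J),\qquad \lambda_3:=J\lambda_1,$$
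and let $\lambda\le\lambda_3$. Since $2^J\le y\le r/L^2$, we have $n_JL\le T$.

The *level* of the $N$-th pull of an arm is the number of indices $i$ with $n_i<N$. Writing $j_t$ for the level in round $t$, consider the attack
$$c_t=-(1-j_t/J)\,\lambda\langle A_t,b\rangle .$$
It fits Lemma 4 with $X=g/s$, $v_t=sA_t$ and $f_t(b)=\lambda(j_t/J)\langle A_t,b\rangle$.

**Bounding $F_T$.** Fix the action sequence. Let $r_i$ be the number of arms with $N_a>n_i$, and let $P_i$ project onto their span. Put $\rho_i=n_i(r_i+L)$. Every arm satisfies $\sum_{i:n_i<N_a}n_i\le2N_a$, so
$$\sum_i\rho_i\le2T+2n_JL\le4T .$$
By Lemma 3(c), all but $Jd\le\sqrt k$ arms $b$ satisfy
$$\|P_ib\|^2\le\frac{100\rho_i}{dn_i}\le\frac{200r}d\qquad\text{for all }i. \tag{7}$$
For such an arm, choose $x=\frac{\lambda}{sJ}\sum_{i=1}^JP_ib$. Then $\|x\|^2\le256L\cdot200r/d\le L/8$.

If $j_t=j$, then $P_iA_t=A_t$ for all $i\le j$. The residual in round $t$ is therefore $-\frac\lambda J\sum_{i>j}\langle A_t,P_ib\rangle$, which is zero for $j=J$.

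For $j<J$, let $G_j=\sum_{t:j_t=j}A_tA_t^\top$. Grouping these pulls by their pull number gives at most $n_{j+1}$ sets of distinct arms, of total size at most $T$. By Lemma 3(b),
$$\|G_j\|_{\rm op}\le100(n_{j+1}+TL/d)\le200n_{j+1}.$$
The sum of squared residuals is thus at most
$$\frac{200\lambda^2}{J^2}\sum_{j<J}n_{j+1}\Big(\sum_{i>j}\|P_ib\|\Big)^2
\le\frac{2\cdot10^4\lambda^2}{J^2d}\sum_{j<J}\Big(\sum_{i>j}2^{-(i-j-1)/2}\sqrt{\rho_i}\Big)^2
\le\frac{10^6\lambda^2T}{J^2d}\le\frac L8,$$
where:

- the first step uses (7);
- the second uses Young's convolution inequality, $(\sum_{u\ge0}2^{-u/2})^2\le12$ and $\sum_i\rho_i\le4T$;
- the third uses $\lambda\le J\lambda_1$ and $r\le10^{-6}d$.

Hence $F_T(b)\le L/4$, and Lemma 4 gives (5).

**Enforcing the budget.** An arm $a\ne b$ is corrupted at most $n_J$ times. By Lemma 3(a),
$$C_a\le n_J\lambda\sqrt{12L/d}\le J2^JL^2\sqrt T/r\le4^JL^2\sqrt T/r\le C .$$
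On $b$ itself, we stop attacking after $\lfloor T/\sqrt k\rfloor$ pulls. No observation changes until the event in (5) has already occurred, so its probability is unaffected. Since $k\ge d^3$ and $n_J\ge T/d$, we also have $C_b\le\lambda T/d^{3/2}\le n_J\lambda\sqrt{12L/d}\le C$.

**Combining the attacks.** By Section B.2, each applicable attack forces regret $\frac T4\min\{\sqrt{L/d},\lambda_i\}$. The quantity $T\lambda_2$ is of order $Cd\sqrt{L/\log(d/L)}$, the last term in Theorem 2. It remains to show that
$$\sqrt{dTL}\,\log\Big(e+\frac{Cd}{L^2\sqrt T}\Big)=O(T\lambda_i)$$
for some applicable $i$.

- If $C\le\sqrt T$ and $y<4$, the logarithm is $O(1)$, and we take $i=1$.
- If $C\le\sqrt T$ and $y\ge4$, the logarithm is $O(J)$, and we take $i=3$.
- If $u=C/\sqrt T>1$, the logarithm is at most $\log(e+du)=O(u\sqrt{d/\log d})$, and we take $i=2$.

Choosing the attack with the largest $\lambda_i$ proves Theorem 2. $\blacksquare$

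### B.6 Proof of Theorem 3 (Deterministic Algorithms)

Use the arms of Lemma 3 with $k=d^3$, and let $\mu=\sqrt{200L/d}$. Run the algorithm with all rewards equal to zero. This fixes its actions, their counts $N_a$ and their average $\bar a$. Let $V$ be the span of the fewer than $r$ arms with $N_a>T/r$, and let $Q=I-P_V$.

We claim that some arm $b$ satisfies all of the following:

- $\|P_Vb\|^2\le200r/d$;
- $|\langle Q\bar a,b\rangle|\le\mu$;
- $|\langle Qa,b\rangle|\le\mu$ for every arm with $N_a>T/d^{3/2}$.

There are at most $d^{3/2}+2$ conditions. By Lemma 3(c), applied to $V$ or to a line, each excludes fewer than $d$ arms. Since $d(d^{3/2}+2)<k$, the claim follows.

Set $\lambda=\min\{1,Cr/(T\mu)\}$ and $\theta=\lambda Qb$. The adversary plays $c_t=-\langle\theta,A_t\rangle$, so the algorithm observes zeros and repeats the actions above. The amount spent on arm $a$ is $C_a=\lambda N_a|\langle Qa,b\rangle|$, and there are three cases:

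- If $N_a>T/r$, then $Qa=0$, so $C_a=0$.
- If $T/d^{3/2}<N_a\le T/r$, then $C_a\le\lambda T\mu/r\le C$.
- If $N_a\le T/d^{3/2}$, then $C_a\le\lambda T/d^{3/2}\le\lambda T\mu/r\le C$.

The attack therefore respects the budget. Finally,
$$R_T\ge T\langle\theta,b-\bar a\rangle\ge\lambda T\Big(1-\frac{200r}d-\mu\Big)\ge\frac{\lambda T}2=\Omega\Big(\min\Big\{T,\frac{Cd^{3/2}}{\sqrt{\log d}}\Big\}\Big). \qquad\blacksquare$$
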